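# Leader-Follower Mean Field LQG Games with Multiplicative Noise: A Short Proof under Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the equilibrium theorems of Wang, Zhang and Zhang for a linear-quadratic game with one leader, $N$ cooperating followers and multiplicative noise. Completing the square around the empirical mean yields an exact formula for the social cost and improves the error from $O(1/\sqrt N)$ to $O(1/N)$. The open-loop result allows indefinite weights. It assumes solvability of the limiting equations, uniform convexity of the social cost, and convexity of the leader's limiting cost. The leader's error is uniform over bounded sets of controls, and over all controls if its limiting cost is uniformly convex or its state weights are nonnegative. The feedback result assumes nonnegative state weights, positive control weights and solvable Riccati equations, and the followers keep their gains when the leader deviates. Two examples show that these restrictions on the leader's problem cannot be dropped.

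**Key words.** Stackelberg game, mean field team, completion of squares, Riccati equation

**MSC codes.** 49N80, 91A16, 91A65, 93E20

## 1. Introduction

### 1.1. Background and Motivation

Mean field (MF) methods replace a large interacting population by a limiting model of fixed dimension [5], [8]. Agents who cooperate to minimize a social cost were treated in this way in [6]. In a leader-follower game, one player announces a strategy and the others react to it. The stochastic linear-quadratic case with one follower was studied by Yong [14]. MF versions appear in [10], [4] and [12].

Wang, Zhang and Zhang [13] considered cooperating followers with controlled diffusions, indefinite weights, and the population average in every drift and diffusion. Their main result [13, Theorem 3.8] states that certain decentralized controls form an open-loop $(\varepsilon_1,\varepsilon_2)$-Stackelberg equilibrium with $\varepsilon_1,\varepsilon_2=O(1/\sqrt N)$. A feedback counterpart is [13, Theorem 4.6].

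Their argument starts from an $N$-player forward-backward stochastic differential equation (FBSDE). It then approximates the states and costates, and estimates the first variation of the social cost. The feedback part also uses the matrix maximum principle. The additive-noise paper [12] follows the same plan.

### 1.2. Contribution and Novelty

We insert the solutions of the *limiting* Riccati equations directly into the *$N$-player* system, with each state centered at the empirical mean. For every centralized control $u$ this gives

$$J_{\rm soc}^{(N)}=\text{a term independent of }u+\text{a square}+\tfrac1N\,(\text{a quadratic form in the diffusion coefficients}).$$

Near-optimality of the followers and the value of their cost both follow from this identity and Gronwall's inequality. The leader needs one further application of Itô's formula.

The ingredients have precedents.

- The splitting into an average and deviations is used for teams in [1] and for MF-type control in [15].
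- The rate $O(1/N)$ is known for teams with a single common cost [1], [2], [7]. The closest of these works is Huang and Yang [7], who allow controlled diffusions and indefinite weights and proceed by rescaling the $N$-player Riccati equation.
- The leader's adjoint system goes back to [14], and its symmetric form appears in [12].
- The strategies are those of [13]. That paper also completes squares, around the limiting mean, in its cost and feedback computations.

Our contributions are the following.

- Both theorems are proved without an $N$-player FBSDE, costate approximations or the matrix maximum principle. No result of [13] is used.
- The error is improved to $O(1/N)$, under the solvability and convexity assumptions of Theorems 3.5 and 4.1.
- Two points in the original statements are settled. First, [13, Theorem 3.8] omits convexity of the leader's limiting cost, although its proof relies on it through [13, Theorem 3.5]. Without convexity the statement is false, and with convexity alone the error can depend on the size of the deviation (Example 5.1). Second, the proof of [13, Theorem 4.6] holds the followers' gains fixed when the leader deviates, and so do we. If the followers re-optimize their gains, the statement is false (Example 5.2).

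Some printed formulas of [13] also need correction; see Remarks 3.4 and 4.2.

### 1.3. Organization and Notation

Section 2 describes the game. Sections 3 and 4 treat the open-loop and feedback solutions, Section 5 gives the two examples, and Section 6 concludes. The proofs of the theorems are completed in Appendices A and B.

We write $(a;b)$ for a stacked column, $M^\dagger$ for the pseudoinverse and $\mathcal R(M)$ for the range. For symmetric, possibly indefinite $M$, put $|f|_M^2=f^TMf$ and $\|f\|_M^2=\mathbb E\int_0^T|f|_M^2dt$. The subscript is omitted when $M=I$. For a family $f=(f_1,\dots,f_N)$, put

$$f^{(N)}=\frac1N\sum_{i=1}^Nf_i,\qquad \|f\|_M^2=\frac1N\sum_{i=1}^N\|f_i\|_M^2 .$$

Constants $c$ may change from line to line. They depend neither on $N$ nor on the competing control.

## 2. Problem Formulation

The leader's state $x_0$ and the followers' states $x_1,\dots,x_N$ satisfy

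$$\begin{aligned}
dx_0&=(A_0x_0+G_0x^{(N)}+B_0u_0)dt+(C_0x_0+\bar G_0x^{(N)}+D_0u_0)dW_0,\\
dx_i&=(Ax_i+Bu_i+Gx^{(N)}+Fx_0)dt+\sigma_i\,dW_i,\\
\sigma_i&=Cx_i+Du_i+\bar Gx^{(N)}+\bar Fx_0,
\end{aligned}\tag{2.1}$$

with $x_i(0)=\xi_i$ and scalar Brownian motions $W_i$, $0\le i\le N$. The costs are

$$\begin{aligned}
J_0(u_0,u)&=\|x_0-\Gamma_0x^{(N)}\|_{Q_0}^2+\|u_0\|_{R_0}^2+\mathbb E|x_0(T)-\hat\Gamma_0x^{(N)}(T)|_{H_0}^2,\\
J_i(u_0,u)&=\|x_i-\Gamma x^{(N)}-\Gamma_1x_0\|_Q^2+\|u_i\|_R^2+\mathbb E|x_i(T)-\hat\Gamma x^{(N)}(T)-\hat\Gamma_1x_0(T)|_H^2,
\end{aligned}$$

with symmetric weights. The followers jointly minimize $J_{\rm soc}^{(N)}=\frac1N\sum_{i=1}^NJ_i$.

**(A1)** All $\xi_i$ and $W_i$, $i\ge0$, are mutually independent, $\sup_i\mathbb E|\xi_i|^2<\infty$, and $\mathbb E\xi_i=\bar\xi$ for $i\ge1$.

Let $\mathcal F^0$, $\mathcal F^i$ and $\mathcal F$ be the augmented filtrations generated by $(\xi_0,W_0)$, by $(\xi_0,W_0,\xi_i,W_i)$, and by all initial states and noises. Write $\mathbb E_0f(t)=\mathbb E[f(t)\mid\mathcal F_t^0]$. All controls are square integrable. The leader's set $\mathcal U_0$ consists of $\mathcal F^0$-adapted controls. A family $u$ belongs to $\mathcal U_c$ if it is $\mathcal F$-adapted, and to $\mathcal U_d$ if each $u_i$ is $\mathcal F^i$-adapted.

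**Definition 2.1.** Let $u^*:\mathcal U_0\to\mathcal U_d$ be a response rule that is asymptotically socially optimal against each $u_0$. The pair $(u_0^*,u^*(u_0^*))$ is an *open-loop $(\varepsilon_1,\varepsilon_2)$-Stackelberg equilibrium* if

1. $J_{\rm soc}^{(N)}(u_0^*,u^*(u_0^*))\le J_{\rm soc}^{(N)}(u_0^*,u)+\varepsilon_1$ for all $u\in\mathcal U_c$;
2. $J_0(u_0^*,u^*(u_0^*))\le J_0(u_0,u^*(u_0))+\varepsilon_2$ for all $u_0\in\mathcal U_0$.

Feedback strategies use an estimate $\check x$ of $x^{(N)}$. With $\check z=(x_0;\check x)$ and deterministic gains $\Theta_0,K,\Theta\in L^2(0,T)$, they are

$$\begin{gathered}
u_0=\Theta_0\check z,\qquad u_i=K(x_i-\check x)+\Theta\check z,\\
d\check x=[(A+G)\check x+Fx_0+B\Theta\check z]dt,\qquad \check x(0)=\bar\xi .
\end{gathered}\tag{2.2}$$

This is the class [13, (2.5)] with its gains regrouped.

**Definition 2.2.** Strategies (2.2) form a *feedback $(\varepsilon_1,\varepsilon_2)$-Stackelberg equilibrium* if

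1. with $\Theta_0$ fixed, no change of $(K,\Theta)$ lowers $J_{\rm soc}^{(N)}$ by more than $\varepsilon_1$;
2. with $(K,\Theta)$ fixed, no change of $\Theta_0$ lowers $J_0$ by more than $\varepsilon_2$.

This corresponds to the stagewise notion in [3] and [9, (1.10)], where the followers react to the current value of $u_0$. In the present model their rule does not involve that value.

We work in the coordinates

$$z=(x_0;x^{(N)}),\qquad y_i=x_i-x^{(N)},\qquad w_i=u_i-u^{(N)} .$$

Set $\mathbf B=(0;B)$, $\mathbf B_0=(B_0;0)$, $\mathbf D_0=(D_0;0)$ and

$$\mathbf A=\begin{pmatrix}A_0&G_0\\F&A+G\end{pmatrix},\qquad
\mathbf C=\begin{pmatrix}C_0&\bar G_0\\0&0\end{pmatrix},\qquad
\mathbf S=\begin{pmatrix}\bar F&C+\bar G\end{pmatrix}.$$

Then (2.1) becomes

$$\begin{aligned}
dz&=(\mathbf Az+\mathbf Bu^{(N)}+\mathbf B_0u_0)dt+(\mathbf Cz+\mathbf D_0u_0)dW_0+\frac1N\sum_{j=1}^N(0;\sigma_j)dW_j,\\
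dy_i&=(Ay_i+Bw_i)dt+\sigma_idW_i-\frac1N\sum_{j=1}^N\sigma_jdW_j,\\
\sigma_i&=(Cy_i+Dw_i)+(\mathbf Sz+Du^{(N)}).
\end{aligned}\tag{2.3}$$

Define symmetric matrices $\mathbf Q,\mathbf Q_0$ by

$$|(a;b)|_{\mathbf Q}^2=|(I-\Gamma)b-\Gamma_1a|_Q^2,\qquad |(a;b)|_{\mathbf Q_0}^2=|a-\Gamma_0b|_{Q_0}^2,$$

and define $\mathbf H,\mathbf H_0$ in the same way from the terminal data. Since $\sum_iy_i=0$ and $\sum_iw_i=0$,

$$\begin{aligned}
J_{\rm soc}^{(N)}&=\|y\|_Q^2+\|w\|_R^2+\frac1N\sum_i\mathbb E|y_i(T)|_H^2+\|z\|_{\mathbf Q}^2+\|u^{(N)}\|_R^2+\mathbb E|z(T)|_{\mathbf H}^2,\\
J_0&=\mathcal J_0(z,u_0):=\|z\|_{\mathbf Q_0}^2+\|u_0\|_{R_0}^2+\mathbb E|z(T)|_{\mathbf H_0}^2 .
\end{aligned}\tag{2.4}$$

The *limiting system*, with $\mathcal F^0$-adapted controls $\bar u_0,\bar u$, is

$$d\bar z=(\mathbf A\bar z+\mathbf B\bar u+\mathbf B_0\bar u_0)dt+(\mathbf C\bar z+\mathbf D_0\bar u_0)dW_0,\qquad \bar z(0)=(\xi_0;\bar\xi).\tag{2.5}$$

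Every Itô process below has a square integrable supremum and square integrable coefficients. The stochastic integrals that arise from products of two such processes therefore have mean zero.

## 3. Open-loop Solutions

### 3.1. The Social Control Problem of the Followers

**(A2)** There is $\delta>0$, independent of $N$, such that $J_{\rm soc}^{(N)}(0,u)\ge\delta\|u\|^2$ for all $u\in\mathcal U_c$ when all initial states are zero.

This is the uniform convexity assumption of [13]. Put

$$\Upsilon=R+D^TPD,\qquad \Psi=B^TP+D^TPC,\qquad \Phi=\mathbf B^T\Pi+D^TP\mathbf S,$$

where $P$ and $\Pi$ solve

$$\dot P+A^TP+PA+C^TPC+Q-\Psi^T\Upsilon^\dagger\Psi=0,\qquad P(T)=H,\tag{3.1}$$

$$\dot\Pi+\mathbf A^T\Pi+\Pi\mathbf A+\mathbf C^T\Pi\mathbf C+\mathbf S^TP\mathbf S+\mathbf Q-\Phi^T\Upsilon^\dagger\Phi=0,\qquad \Pi(T)=\mathbf H.\tag{3.2}$$

**(A3)** Equations (3.1)–(3.2) have symmetric solutions on $[0,T]$ such that $\Upsilon\ge0$, $\Upsilon^\dagger$ is bounded, and $\mathcal R(B^T)\cup\mathcal R(D^TP)\subseteq\mathcal R(\Upsilon)$.

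Boundedness of $\Upsilon^\dagger$ is not listed in [13], but it follows from (A2); see Remark A.3.

Let

$$\hat{\mathbf A}=\mathbf A-\mathbf B\Upsilon^\dagger\Phi,\qquad \mathbf M=\mathbf B\Upsilon^\dagger\mathbf B^T,\qquad \mathbf L=\Pi\mathbf B_0+\mathbf C^T\Pi\mathbf D_0 .$$

For $u_0\in\mathcal U_0$, the linear backward equation

$$d\phi=-(\hat{\mathbf A}^T\phi+\mathbf C^T\zeta+\mathbf Lu_0)dt+\zeta\,dW_0,\qquad\phi(T)=0,\tag{3.3}$$

has a unique $\mathcal F^0$-adapted solution, and $\mathbb E\sup_t|\phi|^2+\|\zeta\|^2\le c\|u_0\|^2$ [16, Chapter 7]. Define

$$\kappa(y,z)=-\Upsilon^\dagger(\Psi y+\Phi z+\mathbf B^T\phi).$$

The followers' response $u^*(u_0)\in\mathcal U_d$ is $u_i^*=\kappa(\eta_i,\bar z)$, where

$$d\bar z=(\hat{\mathbf A}\bar z-\mathbf M\phi+\mathbf B_0u_0)dt+(\mathbf C\bar z+\mathbf D_0u_0)dW_0,\qquad\bar z(0)=(\xi_0;\bar\xi),\tag{3.4}$$

$$d\eta_i=(A-B\Upsilon^\dagger\Psi)\eta_i\,dt+(C\eta_i+Du_i^*+\mathbf S\bar z)dW_i,\qquad\eta_i(0)=\xi_i-\bar\xi.\tag{3.5}$$

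Note that (3.4) is (2.5) with $\bar u_0=u_0$ and $\bar u=\kappa(0,\bar z)$.

To state the key identity, let $\Pi_{22}$ be the lower right block of $\Pi$, and put

$$\begin{aligned}
\alpha_N(P)&=\frac1N\sum_i\mathbb E|\xi_i-\xi^{(N)}|_{P(0)}^2,\\
\ell&=|\mathbf D_0u_0|_\Pi^2+2(\mathbf B_0^T\phi+\mathbf D_0^T\zeta)^Tu_0-|\mathbf B^T\phi|_{\Upsilon^\dagger}^2,\\
V_N(u_0)&=\alpha_N(P)+\mathbb E\big[|z(0)|_{\Pi(0)}^2+2\phi(0)^Tz(0)\big]+\mathbb E\int_0^T\ell\,dt .
\end{aligned}$$

None of these depends on the followers' controls.

**Proposition 3.1.** *Under (A1) and (A3), for all $N$, $u_0\in\mathcal U_0$ and $u\in\mathcal U_c$,*

$$J_{\rm soc}^{(N)}(u_0,u)=V_N(u_0)+\frac1N\sum_{i=1}^N\|u_i-\kappa(y_i,z)\|_\Upsilon^2+\frac1N\|\sigma\|_{\Pi_{22}-P}^2 .\tag{3.6}$$

*Proof.* By (A3), left multiplication by $\Upsilon\Upsilon^\dagger$ fixes $\Psi$, $\Phi$ and $\mathbf B^T$. For a symmetric matrix function $M$ set

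$$\mathcal I_M(z,v)=\|z\|_{\mathbf Q}^2+\|v\|_R^2+\|\mathbf Sz+Dv\|_M^2+\mathbb E|z(T)|_{\mathbf H}^2 .$$

Apply Itô's formula to $\frac1N\sum_i|y_i|_P^2$. By (2.3), its second-order term is $(1-\frac1N)\frac1N\sum_i|\sigma_i|_P^2$. Since $\sum_i(Cy_i+Dw_i)=0$,

$$\frac1N\sum_i|\sigma_i|_P^2=\frac1N\sum_i|Cy_i+Dw_i|_P^2+|\mathbf Sz+Du^{(N)}|_P^2 .$$

Equation (3.1) says that

$$|y_i|_{\dot P+Q}^2+2y_i^TP(Ay_i+Bw_i)+|Cy_i+Dw_i|_P^2+|w_i|_R^2=|w_i+\Upsilon^\dagger\Psi y_i|_\Upsilon^2 .$$

Substituting in (2.4) gives

$$J_{\rm soc}^{(N)}=\alpha_N(P)+\|w+\Upsilon^\dagger\Psi y\|_\Upsilon^2+\mathcal I_P(z,u^{(N)})-\frac1N\|\sigma\|_P^2 .\tag{3.7}$$

Now write $v=u^{(N)}$. By (2.3) and (3.2), the running cost of $\mathcal I_P$ plus the drift of $|z|_\Pi^2$ equals

$$|v|_\Upsilon^2+2v^T\Phi z+|\Phi z|_{\Upsilon^\dagger}^2+2z^T\mathbf Lu_0+|\mathbf D_0u_0|_\Pi^2+\frac1{N^2}\sum_i|\sigma_i|_{\Pi_{22}}^2 .$$

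By (3.3), the drift of $2\phi^Tz$ equals

$$2\phi^T\mathbf B(v+\Upsilon^\dagger\Phi z)-2z^T\mathbf Lu_0+2(\mathbf B_0^T\phi+\mathbf D_0^T\zeta)^Tu_0 .$$

The sum of these two expressions is $|v-\kappa(0,z)|_\Upsilon^2+\ell+N^{-2}\sum_i|\sigma_i|_{\Pi_{22}}^2$. Integrating, we get

$$\alpha_N(P)+\mathcal I_P(z,v)=V_N(u_0)+\|v-\kappa(0,z)\|_\Upsilon^2+\frac1N\|\sigma\|_{\Pi_{22}}^2 .$$

Insert this in (3.7). The two squares merge because

$$u_i-\kappa(y_i,z)=(w_i+\Upsilon^\dagger\Psi y_i)+(v-\kappa(0,z))$$

and the first bracket sums to zero over $i$. $\square$

**Remark 3.2.** Identity (3.7) does not use (3.2) or (3.3), and it holds for every $\mathcal F$-adapted $u_0$. We reuse it for feedback strategies.

### 3.2. The Problem of the Leader

The leader's *limiting cost* is $\bar J_0(u_0)=\mathcal J_0(\bar z,u_0)$, with $\bar z$ given by (3.3)–(3.4). Let $\bar J_0^0$ be the same functional with $\bar z(0)=0$. It is the quadratic part of $\bar J_0$. Thus $\bar J_0$ is convex exactly when $\bar J_0^0\ge0$, and uniformly convex exactly when $\bar J_0^0(v)\ge\delta_0\|v\|^2$ for some $\delta_0>0$ and all $v\in\mathcal U_0$.

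Consider the adjoint equations and stationarity condition

$$\begin{aligned}
dp&=-(\hat{\mathbf A}^Tp+\mathbf C^Tq+\mathbf Q_0\bar z)dt+q\,dW_0,& p(T)&=\mathbf H_0\bar z(T),\\
d\psi&=(\hat{\mathbf A}\psi-\mathbf Mp)dt+\mathbf C\psi\,dW_0,&\psi(0)&=0,\\
0&=R_0u_0+\mathbf B_0^Tp+\mathbf D_0^Tq+\mathbf L^T\psi .
\end{aligned}\tag{3.8}$$

**(A4)** For some $u_0=u_0^*\in\mathcal U_0$, the system (3.3), (3.4), (3.8) has a square integrable $\mathcal F^0$-adapted solution.

In [13] this is ensured through a Riccati equation, which we now recall in corrected form. Put

$$\mathcal A=\operatorname{diag}(\hat{\mathbf A},\hat{\mathbf A}),\quad \mathcal C=\operatorname{diag}(\mathbf C,\mathbf C),\quad \mathcal Q=\operatorname{diag}(\mathbf Q_0,0),\quad \mathcal H=\operatorname{diag}(\mathbf H_0,0),$$

$$\mathcal B=\begin{pmatrix}0&\mathbf M\\\mathbf M&0\end{pmatrix},\quad \mathcal B_0=(\mathbf B_0;0),\quad\mathcal D_0=(\mathbf D_0;0),\quad\mathcal L=(0;\mathbf L).$$

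**Proposition 3.3.** *Assume (A1) and (A3). Let $\Upsilon_0=R_0+\mathcal D_0^T\mathcal P\mathcal D_0$ and $\Xi=\mathcal B_0^T\mathcal P+\mathcal D_0^T\mathcal P\mathcal C+\mathcal L^T$. Suppose that*

$$\dot{\mathcal P}+\mathcal A^T\mathcal P+\mathcal P\mathcal A+\mathcal C^T\mathcal P\mathcal C+\mathcal Q-\mathcal P\mathcal B\mathcal P-\Xi^T\Upsilon_0^\dagger\Xi=0,\qquad\mathcal P(T)=\mathcal H,\tag{3.9}$$

*has a symmetric solution with $\mathcal R(\Xi)\subseteq\mathcal R(\Upsilon_0)$ and $\Upsilon_0^\dagger\Xi$ bounded. (Both conditions hold if $\Upsilon_0$ is invertible on $[0,T]$.) Then (A4) holds with $u_0^*=-\Upsilon_0^\dagger\Xi X$, where*

$$dX=[(\mathcal A-\mathcal B\mathcal P)X+\mathcal B_0u_0^*]dt+(\mathcal CX+\mathcal D_0u_0^*)dW_0,\qquad X(0)=(\xi_0;\bar\xi;0).$$

*Proof.* Set $Y=\mathcal PX$ and $Z=\mathcal P(\mathcal CX+\mathcal D_0u_0^*)$. By (3.9),

$$dY=-(\mathcal A^TY+\mathcal C^TZ+\mathcal QX+\mathcal Lu_0^*)dt+Z\,dW_0,\qquad Y(T)=\mathcal HX(T).$$

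Moreover $R_0u_0^*+\mathcal B_0^TY+\mathcal D_0^TZ+\mathcal L^TX=\Upsilon_0u_0^*+\Xi X=0$. With $X=(\bar z;\psi)$, $Y=(p;\phi)$ and $Z=(q;\zeta)$, these are the required equations. $\square$

**Remark 3.4.** In the symbols of [13],

$$\Pi=\begin{pmatrix}K&\bar K\\P_0&P+\bar P\end{pmatrix},\qquad\phi=(\varphi_0;\varphi),\qquad\eta_i=\bar x_i-\bar x,$$

and $u^*$ is the response [13, (3.9)]. We have reversed the sign of $\psi$, which makes (3.9) symmetric. Apart from transposes and similar misprints, three corrections are built in.

- The terminal values of $\bar K$ and $P_0$ carry the minus sign dictated by [13, (3.3)].
- The equation for $\varphi$ contains the term $\bar G_0^TKD_0u_0$, which comes from [13, (3.6)–(3.7)].
- In the stacked system, $\mathbf Lu_0$ enters the backward equation, as it does in [13, (3.15)], rather than the forward one.

The cost formulas below replace those of [13, Theorem 3.9].

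**Theorem 3.5.** *Assume (A1)–(A4).*

*(i) For every $u_0\in\mathcal U_0$,*

$$J_{\rm soc}^{(N)}(u_0,u^*(u_0))\le\inf_{u\in\mathcal U_c}J_{\rm soc}^{(N)}(u_0,u)+\frac{c(1+\|u_0\|^2)}N .$$

*(ii) If $\bar J_0$ is convex, then for every $u_0\in\mathcal U_0$,*

$$J_0(u_0^*,u^*(u_0^*))\le J_0(u_0,u^*(u_0))+\frac{c(1+\|u_0\|^2)}N .$$

*Conversely, if this inequality holds for each $u_0$ with some error tending to zero, then $\bar J_0$ is convex.*

*(iii) Suppose that $\bar J_0$ is uniformly convex, or that $\bar J_0$ is convex and $Q_0,H_0\ge0$. Then, for all large $N$, $(u_0^*,u^*(u_0^*))$ is an open-loop $(\varepsilon_1,\varepsilon_2)$-Stackelberg equilibrium with $\varepsilon_1,\varepsilon_2=O(1/N)$.*

*(iv) At $(u_0^*,u^*(u_0^*))$ the costs are*

$$J_{\rm soc}^{(N)}=V_N(u_0^*)+O(1/N),\qquad J_0=\mathbb E[p(0)^T\bar z(0)]+O(1/N).$$

The proof is given in Appendix A.

## 4. Feedback Solutions

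In this section, as in [13, Section 4], we assume $Q,H,Q_0,H_0\ge0$ and $R,R_0>0$.

We use the following standard fact [16, Chapter 6]. For such weights, (3.1) has a unique solution $P\ge0$. Moreover, $|a|^2_{P(t)}$ is the optimal cost from state $a$ at time $t$ in the one-agent problem with data $(A,B,C,D,Q,R,H)$. In particular $\Upsilon\ge R>0$.

### 4.1. The Social Control Problem of the Followers

Given a continuous leader gain $\hat\Theta_0$, let $\mathbf A_c=\mathbf A+\mathbf B_0\hat\Theta_0$ and $\mathbf C_c=\mathbf C+\mathbf D_0\hat\Theta_0$. Define

$$\hat K=-\Upsilon^{-1}\Psi,\qquad\hat\Theta=-\Upsilon^{-1}(\mathbf B^T\Sigma+D^TP\mathbf S),$$

where

$$\dot\Sigma+\mathbf A_c^T\Sigma+\Sigma\mathbf A_c+\mathbf C_c^T\Sigma\mathbf C_c+\mathbf S^TP\mathbf S+\mathbf Q-\hat\Theta^T\Upsilon\hat\Theta=0,\qquad\Sigma(T)=\mathbf H.\tag{4.1}$$

Along (2.5) with $\bar u_0=\hat\Theta_0\bar z$ and arbitrary $\bar u$, Itô's formula for $|\bar z|_\Sigma^2$ gives

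$$\mathcal I_P(\bar z,\bar u)=\mathbb E|\bar z(0)|_{\Sigma(0)}^2+\|\bar u-\hat\Theta\bar z\|_\Upsilon^2 .\tag{4.2}$$

### 4.2. The Problem of the Leader

Define

$$\Upsilon_1=R_0+\mathbf D_0^T\Lambda\mathbf D_0,\qquad\hat\Theta_0=-\Upsilon_1^{-1}(\mathbf B_0^T\Lambda+\mathbf D_0^T\Lambda\mathbf C),$$

where

$$\dot\Lambda+(\mathbf A+\mathbf B\hat\Theta)^T\Lambda+\Lambda(\mathbf A+\mathbf B\hat\Theta)+\mathbf C^T\Lambda\mathbf C+\mathbf Q_0-\hat\Theta_0^T\Upsilon_1\hat\Theta_0=0,\qquad\Lambda(T)=\mathbf H_0.\tag{4.3}$$

**(A5)** The coupled equations (4.1) and (4.3) have symmetric solutions on $[0,T]$, with $\Upsilon_1$ invertible.

Since $\Upsilon_1(T)>0$, continuity gives $\Upsilon_1>0$ on $[0,T]$. Along (2.5) with $\bar u=\hat\Theta\bar z$ and arbitrary $\bar u_0$, Itô's formula for $|\bar z|_\Lambda^2$ gives

$$\mathcal J_0(\bar z,\bar u_0)=\mathbb E|\bar z(0)|_{\Lambda(0)}^2+\|\bar u_0-\hat\Theta_0\bar z\|_{\Upsilon_1}^2 .\tag{4.4}$$

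**Theorem 4.1.** *Assume (A1), (A5), $Q,H,Q_0,H_0\ge0$ and $R,R_0>0$. Then the gains $(\hat\Theta_0,\hat K,\hat\Theta)$ give a feedback $(\varepsilon_1,\varepsilon_2)$-Stackelberg equilibrium in the sense of Definition 2.2, with $\varepsilon_1,\varepsilon_2=O(1/N)$. The costs are*

$$J_{\rm soc}^{(N)}=\alpha_N(P)+\mathbb E|\bar z(0)|_{\Sigma(0)}^2+O(1/N),\qquad J_0=\mathbb E|\bar z(0)|_{\Lambda(0)}^2+O(1/N).\tag{4.5}$$

The proof is given in Appendix B.

**Remark 4.2.** In the symbols of [13, Section 4], $P=M$ and

$$\Sigma=\begin{pmatrix}\Lambda^0&\bar\Lambda\\M^0&M+\bar M\end{pmatrix},\qquad\Lambda=\begin{pmatrix}\Theta_1&\Theta_3\\\Theta_3^T&\Theta_2\end{pmatrix}.$$

The equations printed there omit parts of $\mathbf C_c^T\Sigma\mathbf C_c$ and have $Q$ in place of $Q_0$ in the equation for $\Theta_2$. The leader's cost there lacks a factor $2$ in its cross term.

## 5. Examples

In both examples $T=1$, the leader's state is two-dimensional, and all other states and all controls are scalar. We take $R=1$, $B_0=(1;0)$, $\hat\Gamma_0=(0;1)$ and $H_0=\operatorname{diag}(0,h)$. Unlisted data are zero. Then $x_0=(a;0)$ with $da=u_0\,dt$, and

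$$J_0=R_0\|u_0\|^2+h\,\mathbb E|x^{(N)}(1)|^2 .$$

The terms corrected in Remarks 3.4 and 4.2 vanish here, so the examples also apply to the equations as printed in [13].

**Example 5.1 (convexity for the leader).** Let $h=-1$, $R_0=r\le0$ and $\bar F=(1,0)$. Then $J_{\rm soc}^{(N)}=\|u\|^2$, $P=0$, $\Pi=0$ and $u^*(u_0)=0$. The constant $\mathcal P=\mathcal H$ solves (3.9) with $\Xi=0$, so (A1)–(A4) hold with $u_0^*=0$. Since $dx_i=a\,dW_i$,

$$J_0(u_0,u^*(u_0))=r\|u_0\|^2-\frac1N\|a\|^2,\qquad\bar J_0(u_0)=r\|u_0\|^2 .$$

For $r=-1$, the deviation $u_0\equiv1$ gains more than $1$ for every $N$. Hence (A1)–(A4) alone do not give an approximate equilibrium.

For $r=0$, the cost $\bar J_0$ is convex, yet $J_0$ is unbounded below for every $N$. Hence convexity alone does not give an error that is uniform in $u_0$.

**Example 5.2 (re-optimized gains).** Let $h=R_0=B=H=\hat\Gamma=1$, $\hat\Gamma_1=(1,0)$, $\xi_0=(1;0)$ and $\xi_i=1$. Under any strategies (2.2), all $x_i$ equal $\check x$. With $v=d\check x/dt$, the social cost is $\int_0^1v^2dt+a(1)^2$.

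The constants $\Sigma=\mathbf H$ and $\Lambda=\mathbf H_0$ solve (4.1) and (4.3), with $\hat\Theta=0$ and $\hat\Theta_0=0$. All equilibrium controls therefore vanish, and $J_0=1$.

Suppose instead that the leader commits to $u_0=\check x$ and the followers re-optimize. Now $a(1)=2+\int_0^1(1-t)v\,dt$, and the social cost is minimized by

$$v^\circ=-\tfrac32(1-t),\qquad\check x=\tfrac14+\tfrac34(1-t)^2 .$$

This response has the form (2.2), with the bounded gain $v^\circ/\check x$. The leader pays

$$\int_0^1\check x^2dt+\check x(1)^2=\frac3{10}+\frac1{16}=\frac{29}{80}<1 .$$

Every $\varepsilon_1$-optimal feedback response satisfies $\|v-v^\circ\|^2\le\varepsilon_1$, so it gives $J_0=29/80+O(\sqrt{\varepsilon_1})$. Thus, if the followers re-optimize, $\varepsilon_1$ and $\varepsilon_2$ cannot both tend to zero.

## 6. Concluding Remarks

Centering at the empirical mean makes the completion of squares exact for every $N$, up to the explicit last term of (3.6). Under the stated hypotheses this gives both equilibrium theorems, with their costs, at the rate $O(1/N)$.

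As in [13], solvability of the limiting equations is assumed. A leader who commits to a gain against re-optimizing followers faces a nonlinear control problem for a Riccati equation [9], which is not treated here.

## Appendix A. Proof of Theorem 3.5

Two elementary lemmas are needed. All integrands are $\mathcal F$-adapted and square integrable, and (A1) is in force.

**Lemma A.1.** *Let $dX_i=b_i\,dt+g_i\,dW_i$ for $0\le i\le N$, where*

$$|b_i|+|g_i|\le k\big(|X_i|+|X_0|+|X^{(N)}|+|f_i|\big).$$

*Put $\mu(t)=\mathbb E|X_0(t)|^2+\frac1N\sum_{i\ge1}\mathbb E|X_i(t)|^2$. Then $\sup_t\mu(t)\le c(\mu(0)+\|f_0\|^2+\|f\|^2)$, with $c$ depending only on $k$ and $T$.*

*Proof.* Itô's formula and $|X^{(N)}|^2\le\frac1N\sum_{i\ge1}|X_i|^2$ give

$$\mu(t)\le\mu(0)+c\int_0^t\mu\,ds+c(\|f_0\|^2+\|f\|^2).$$

Apply Gronwall's inequality. $\square$

**Lemma A.2.** *Let $d\chi=b\,dt+g\,dW_0+\frac1N\sum_{i\ge1}h_i\,dW_i$.*

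*(a) We have $d\,\mathbb E_0\chi=\mathbb E_0b\,dt+\mathbb E_0g\,dW_0$.*

*(b) If $|b-\mathbb E_0b|+|g-\mathbb E_0g|\le k|\chi-\mathbb E_0\chi|$, then, with $c$ depending only on $k$ and $T$,*

$$\sup_t\mathbb E|\chi-\mathbb E_0\chi|^2\le c\big(\mathbb E|\chi(0)-\mathbb E_0\chi(0)|^2+\|h\|^2/N\big).$$

*Proof.* Let $s\le t$. The increments of $W_0$ after time $s$ are independent of $\mathcal F_s$, so $\mathbb E[f\mid\mathcal F_t^0]=\mathbb E[f\mid\mathcal F_s^0]$ for $\mathcal F_s$-measurable $f$. For $i\ge1$, the increments of $W_i$ after time $s$ are independent of $\mathcal F_s\vee\mathcal F_t^0$. This proves (a) for step integrands, and Itô's isometry extends it to all integrands.

For (b), subtract (a) from the equation for $\chi$. The martingale $\frac1N\sum_i\int h_i\,dW_i$ has second moment at most $\|h\|^2/N$, and Gronwall's inequality applies. $\square$

We also use that, for every deterministic symmetric $M$,

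$$\mathbb E|f|_M^2=\mathbb E|\mathbb E_0f|_M^2+\mathbb E|f-\mathbb E_0f|_M^2 .\tag{A.1}$$

*Proof of Theorem 3.5.* Fix $u_0\in\mathcal U_0$ and put $\rho=1+\|u_0\|^2$. Let the followers use $u^*=u^*(u_0)$.

*(The state error.)* Lemma A.1, applied to (3.4)–(3.5), gives $\|\bar z\|^2+\|\eta\|^2+\|u^*\|^2\le c\rho$. Average (3.5) over $i$ and apply Lemma A.2. Part (a) shows that $\mathbb E_0\eta^{(N)}$ solves a homogeneous linear equation with initial value zero. Since $\mathbb E|\xi^{(N)}-\bar\xi|^2\le c/N$, we obtain

$$\mathbb E_0\eta^{(N)}=0,\qquad\sup_t\mathbb E|\eta^{(N)}|^2\le c\rho/N.\tag{A.2}$$

Write $\bar z=(\bar x_0;\bar x)$ and $\bar x_i=\bar x+\eta_i$. By (3.4)–(3.5), the processes $\bar x_0,\dots,\bar x_N$ solve (2.1) with the same controls and initial values, but with $\bar x$ in place of $x^{(N)}$.

Let $X_i=x_i-\bar x_i$. Since $x^{(N)}-\bar x=X^{(N)}+\eta^{(N)}$, Lemma A.1 applies with $f_i=\eta^{(N)}$ and $\mu(0)=0$. Also

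$$z-\bar z=(X_0;X^{(N)}+\eta^{(N)}),\qquad y_i-\eta_i=X_i-X^{(N)}-\eta^{(N)} .$$

Therefore

$$\sup_t\mathbb E|z-\bar z|^2+\|y-\eta\|^2\le c\rho/N.\tag{A.3}$$

*(The followers.)* For any $u\in\mathcal U_c$, Lemma A.1 bounds the mean square states of (2.1), and hence $\|\sigma\|^2$, by $c(\rho+\|u\|^2)$. For $u=u^*$ we have

$$u_i^*-\kappa(y_i,z)=\Upsilon^\dagger[\Psi(y_i-\eta_i)+\Phi(z-\bar z)].$$

So (3.6) and (A.3) give

$$|J_{\rm soc}^{(N)}(u_0,u^*)-V_N(u_0)|\le c\rho/N.\tag{A.4}$$

Now let $u\in\mathcal U_c$ do at least as well as $u^*$. Expand the cost into its quadratic, linear and constant parts in $u$. By (A2) and Lemma A.1,

$$\delta\|u\|^2-c\sqrt\rho\,\|u\|-c\rho\le J_{\rm soc}^{(N)}(u_0,u)\le J_{\rm soc}^{(N)}(u_0,u^*)\le c\rho .$$

Hence $\|u\|^2\le c\rho$. As $\Upsilon\ge0$, identity (3.6) gives $J_{\rm soc}^{(N)}(u_0,u)\ge V_N(u_0)-c\rho/N$. With (A.4), this proves (i) and the first formula in (iv).

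*(The leader.)* By (A.2), the conditional mean of the average control is $\kappa(0,\bar z)$. By Lemma A.2(a), $\mathbb E_0z$ thus solves (2.5) with the same inputs as $\bar z$, so $\mathbb E_0z=\bar z$. Then (A.1) and (A.3) give

$$J_0(u_0,u^*(u_0))=\bar J_0(u_0)+r_N(u_0),\qquad |r_N(u_0)|\le c\rho/N,\tag{A.5}$$

where $r_N(u_0)=\mathcal J_0(z-\bar z,0)$.

Let $\bar z^*,p,q,\psi$ belong to the solution in (A4), while $\bar z,\phi$ still correspond to $u_0$. By (3.3), (3.4) and (3.8), the drift of $p^T\bar z-\psi^T\phi$ is

$$-\bar z^{*T}\mathbf Q_0\bar z+(\mathbf B_0^Tp+\mathbf D_0^Tq+\mathbf L^T\psi)^Tu_0=-\bar z^{*T}\mathbf Q_0\bar z-u_0^{*T}R_0u_0 .$$

Since $\psi(0)=0$ and $\phi(T)=0$, it follows that

$$\mathbb E\int_0^T(\bar z^{*T}\mathbf Q_0\bar z+u_0^{*T}R_0u_0)dt+\mathbb E[\bar z^*(T)^T\mathbf H_0\bar z(T)]=\mathbb E[p(0)^T\bar z(0)].$$

Taking $u_0=u_0^*$ gives $\bar J_0(u_0^*)=\mathbb E[p(0)^T\bar z(0)]$, which with (A.5) completes (iv).

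The right side does not depend on $u_0$, so the linear term vanishes when $\bar J_0$ is expanded around $u_0^*$. Hence

$$J_0(u_0,u^*(u_0))-J_0(u_0^*,u^*(u_0^*))=\bar J_0^0(u_0-u_0^*)+r_N(u_0)-r_N(u_0^*).\tag{A.6}$$

With (A.5), this proves the inequality in (ii). Letting $N\to\infty$ proves the converse.

It remains to prove (iii). If $\bar J_0$ is convex and $Q_0,H_0\ge0$, then $r_N(u_0)\ge0$, so (A.6) is at least $-c/N$. If $\bar J_0$ is uniformly convex, then (A.6) is at least

$$(\delta_0-c/N)\|u_0-u_0^*\|^2-c/N,$$

which is at least $-c/N$ once $N\ge c/\delta_0$. Together with (i) at $u_0=u_0^*$, this proves (iii). $\square$

**Remark A.3.** We check that boundedness of $\Upsilon^\dagger$ adds nothing to the hypotheses of [13]. This is not used in the proof above.

Let $d\theta=(A\theta+Bv)dt+(C\theta+Dv)dW$ with $\theta(0)=0$, where $v$ is adapted to a Brownian motion $W$. Let $(\theta_i,u_i)$ be $(-1)^i$ times the copy of $(\theta,v)$ driven by $W_i$. Then $\sup_t\mathbb E|\theta^{(N)}|^2\to0$. Take zero initial states and $u_0=0$, and apply Lemma A.1 to $x_0$ and $x_i-\theta_i$. Letting $N\to\infty$ in (A2) gives

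$$\|\theta\|_Q^2+\|v\|_R^2+\mathbb E|\theta(T)|_H^2\ge\delta\|v\|^2 .$$

By [11], this inequality for all $v$ implies that (3.1) has a solution with $\Upsilon$ uniformly positive definite. The equation is locally Lipschitz near that solution, so there is no other.

## Appendix B. Proof of Theorem 4.1

For arbitrary gains in (2.2), the error $e=x^{(N)}-\check x$ satisfies

$$de=(A+G+BK)e\,dt+\frac1N\sum_j\sigma_jdW_j,\qquad e(0)=\xi^{(N)}-\bar\xi .$$

By Lemma A.2(a), $\mathbb E_0e=0$. Hence $\bar z:=\mathbb E_0z=\mathbb E_0\check z$ solves (2.5) with

$$\bar u=\mathbb E_0u^{(N)}=\Theta\bar z,\qquad\bar u_0=\mathbb E_0u_0=\Theta_0\bar z .$$

*(The equilibrium costs.)* The gains $(\hat\Theta_0,\hat K,\hat\Theta)$ are bounded, so Lemma A.1 with $X_0=\check z$ and $X_i=x_i$ gives $\|\sigma\|\le c$. The drift and the $W_0$-coefficient of $\chi=(z;e)$ are linear in $\chi$, with bounded deterministic coefficients. Lemma A.2(b) therefore gives

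$$\sup_t\mathbb E\big(|z-\bar z|^2+|e|^2\big)\le c/N .$$

Consequently $\|u^{(N)}-\bar u\|^2+\|u_0-\bar u_0\|^2\le c/N$. By (A.1), (4.2) and (4.4),

$$\mathcal I_P(z,u^{(N)})=\mathbb E|\bar z(0)|_{\Sigma(0)}^2+O(1/N),\qquad J_0=\mathbb E|\bar z(0)|_{\Lambda(0)}^2+O(1/N).$$

The square in (3.7) vanishes because $w_i=\hat Ky_i$. This proves (4.5).

*(The leader.)* Let $\Theta_0$ be arbitrary and $(K,\Theta)=(\hat K,\hat\Theta)$. The weights are nonnegative, so (A.1) and (4.4) give

$$J_0\ge\mathcal J_0(\bar z,\bar u_0)\ge\mathbb E|\bar z(0)|_{\Lambda(0)}^2 .$$

By (4.5), $\varepsilon_2=O(1/N)$.

*(The followers.)* Let $(K,\Theta)$ be arbitrary and $\Theta_0=\hat\Theta_0$. To obtain a bound independent of these gains, we absorb the last term of (3.7) into the Riccati equation.

For $\lambda\in[0,1]$, let $P_\lambda\ge0$ solve (3.1) with $(\sqrt\lambda C,\sqrt\lambda D)$ in place of $(C,D)$. Comparison with the zero control gives $0\le P_\lambda\le cI$. On this set of matrices the equation is Lipschitz in $(P,\lambda)$, because $R+\lambda D^TPD\ge R>0$. Gronwall's inequality then gives $\sup_t|P_\lambda-P|\le c(1-\lambda)$.

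Take $\lambda=1-1/N$. This is exactly the factor in the second-order term in the proof of (3.7). The same computation with $P_\lambda$ thus leaves no remainder. Dropping the square and using (A.1), we get

$$J_{\rm soc}^{(N)}\ge\alpha_N(P_\lambda)+\mathcal I_{\lambda P_\lambda}(z,u^{(N)})\ge\alpha_N(P_\lambda)+\mathcal I_{\lambda P_\lambda}(\bar z,\bar u).\tag{B.1}$$

It suffices to consider deviations that cost no more than the equilibrium. For these, (B.1), (4.5) and $R>0$ give $\|\bar u\|\le c$. Then (2.5) with $\bar u_0=\hat\Theta_0\bar z$ gives $\|\bar z\|\le c$. Replacing $P_\lambda$ and $\lambda P_\lambda$ by $P$ therefore changes the right side of (B.1) by at most $c/N$. By (4.2),

$$J_{\rm soc}^{(N)}\ge\alpha_N(P)+\mathbb E|\bar z(0)|_{\Sigma(0)}^2-c/N .$$

With (4.5), this gives $\varepsilon_1=O(1/N)$. $\square$

**Remark B.1.** In [13] the estimate $\check x$ is also described as $\mathbb E_0x^{(N)}$, which can differ from (2.2) when $(G_0,\bar G_0)\ne0$. The proof covers that choice too. In that case $\mathbb E_0e=0$ by definition, and Lemma A.2(b) is applied to $\chi=z$.
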